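\documentclass[3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sig}{sig}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}

\begin{document}

\begin{frontmatter}

\title{A Pointwise Proof of Practical Predefined-Time Stability for
Inverse-Optimal Integral Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Vu's closed-loop stability theorem for
predefined-time integral reinforcement learning. The theorem concerns
trajectories that remain in a compact set, with informative replay data,
bounded identification and Bellman errors, and sufficiently large gains.
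It places the state and the critic error in an explicit residual set by
an assigned deadline. The original proof differentiates a moving-window
functional and then converts an integral bound into a state bound. We
instead write the functional as an average of pointwise quantities, all
of which satisfy the same scalar differential inequality. The deadline
and the residual bounds follow without a window inequality or a bound on
the time derivative of the value function. The state radius is smaller
and is reached one window earlier. The derivative bound is needed only
for invariance of the residual set before the deadline, where a one-line
estimate replaces the original case analysis. All conclusions of the
theorem are recovered with their original constants.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Integral reinforcement learning (IRL) evaluates a control policy through
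integrals measured along the trajectory, which keeps the unknown drift
out of the Bellman regression \citep{Vrabie2009}. Replaying stored
integrals reduces the excitation requirement to a rank condition on
finitely many samples, both for the critic \citep{Modares2014} and for a
drift identifier \citep{Parikh2019}. When the convergence time must be
uniform in the initial condition, the usual tool is a Lyapunov
inequality with one exponent below one and one above
\citep{Polyakov2012}. The associated settling-time bound is a Beta
integral \citep{Aldana2019}.

\citet{Vu2026a} combined these tools with an inverse-optimal cost,
building on the two-power critic laws of Kokolakis et al.\ and Gong et
al.\ cited there. The main result, Theorem~4 of that paper, concerns
\begin{equation}
\cJ(t):=\int_{t-T}^{t}V(x(\tau))\,d\tau+V_W(t),
\label{eq:J}
\end{equation}
where $V$ is the prescribed value function, $V_W$ measures the critic
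error, and $T$ is the IRL window. Under compact-set, data and gain
conditions, $\cJ$ enters an invariant interval by a deadline $T_p$, and
the state and the critic error then obey explicit bounds. A mixed
pointwise and integral analysis also appears in \citet{VuDoan2026} for
constrained systems under attack. Event-triggered and fixed-time versions
of the design are given by \citet{VuBachDoan2026} and \citet{Vu2026b}.

The technical work in the proof of that theorem comes from
differentiating \eqref{eq:J}. One must bound $\int V^{\gamma}$ from below
by a power of $\int V$ with $\gamma<1$, which is the wrong direction for
Jensen's inequality. Lemma~8 of \citet{Vu2026a} does so by a case
analysis around the maximum of $V(x(\cdot))$, using a bound $L$ on
$|\dot V|$. A second case distinction then recovers the state from the
integral. It leaves a term $2LT$ in the state bound, which persists
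however small the learning errors are.

The present proof starts from the fact that $\cJ(t)$ is the mean of
$T\,V(x(\tau))+V_W(t)$ over $\tau\in[t-T,t]$. For each fixed lag
$t-\tau$, this sum satisfies a scalar differential inequality that does
not depend on the lag. We solve that inequality first and average
afterwards. Lag zero gives the state bound directly.

The individual tools are classical. Adding the value function to a
quadratic weight error is standard in adaptive dynamic programming
\citep{Vamvoudakis2010}. Treating the settled critic error as a bounded
input is the cascade argument of input-to-state stability
\citep{Sontag1989}; for the fixed-time theory see
\citet{LopezRamirez2020} and \citet{Tang2025}. The controller, the
schedule and the two basic estimates for $\dot V$ and $\dot V_W$ are
Vu's, and the estimates are rederived here. What changes is the passage
from these estimates to the theorem. Under Vu's hypotheses, it gives
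three things.
\begin{enumerate}
\item The deadline and all residual bounds follow from a scalar
comparison and an average. The window lemma, the recovery of the state
and the Young splitting of the critic error are not needed. The term
$2LT$ disappears, and the pointwise bounds hold from $T_p-T$.
\item Exact convergence is proved when the Bellman residuals and the
gradient approximation error vanish. The original proof also uses exact
identification of the drift, which its statement does not list.
\item Invariance before the deadline is the only assertion for which a
window estimate and $L$ are used. That estimate is obtained in one line
by differentiating $V^2$.
\end{enumerate}

\textit{Notation:} Vector norms are Euclidean, matrix norms are induced,
and $\|\cdot\|_F$ is the Frobenius norm. We write
$\sig^{\gamma}(s)=|s|^\gamma\operatorname{sgn}s$, $\nabla\phi$ for the
Jacobian of a vector map $\phi$, and $\Gamma_E$ for Euler's Gamma
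function. Differential inequalities hold almost everywhere.

\section{Problem Formulation and Scalar Comparison}
\label{sec:problem}

\subsection{Problem Formulation}

The plant is
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,
\label{eq:plant}
\end{equation}
with $g$ known and $f$ unknown. An identifier supplies a continuous
estimate $\hat f(x,t)$. The designer chooses a positive definite function
$V$, denoted by $V_d=V^*$ in \citet{Vu2026a}, and a critic basis $\phi$.
Write $V=W^{*\top}\phi+\varepsilon$ with a constant ideal weight $W^*$.

\begin{assumption}[Operating set]
\label{ass:set}
The set $\Omega$ is a compact neighborhood of the origin. On it, $f,g$
are continuous, $V,\phi$ are $C^1$, $g^\top\nabla V\ne0$ for $x\neq0$,
and
\[
V\le\bar V,\quad \|\nabla V\|\le\bar p_V,\quad \|g\|\le\bar g,\quad
\|\nabla\phi\|\le\bar\phi_g,\quad
\|\nabla\varepsilon\|\le\bar\varepsilon_g,\quad
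\|f-\hat f\|\le\bar\Delta_f .
\]
\end{assumption}

The identifier enters only through $\bar\Delta_f$. For Vu's identifier,
\ref{app:bounds} verifies that this constant is finite.

\subsection{Scalar Comparison}

For an increasing homeomorphism $F$ of $[0,\infty)$, put
$\cT(F):=\int_0^\infty ds/F(s)$. The following lemma is standard.

\begin{lemma}[Entry and invariance]
\label{lem:comp}
Let $\cT(F)<\infty$, $\Delta\ge0$, $\theta\in(0,1)$ and
$\bar z:=F^{-1}(\Delta/\theta)$. Let $z\ge0$ be locally absolutely
continuous on $[t_*,\infty)$ with $\dot z\le-F(z)+\Delta$. Then $z$ never
leaves $[0,\bar z]$ once it is there, and $z(t)\le\bar z$ for all
$t\ge t_*+\cT(F)/(1-\theta)$.
\end{lemma}

\begin{proof}
Where $z>\bar z$ we have $\dot z\le-(1-\theta)F(z)<0$, so $z$ cannot
cross $\bar z$ upwards. If $z(t)>\bar z$, it follows that $z>\bar z$ on
$[t_*,t]$, and
$(1-\theta)(t-t_*)\le\int_{z(t)}^{z(t_*)}ds/F(s)<\cT(F)$.
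\end{proof}

We also use, for $s_1,\dots,s_N\ge0$ and $\lambda>0$,
\begin{equation}
\sum_{j=1}^N s_j^\lambda\ \ge\
\min\{1,N^{1-\lambda}\}\Big(\sum_{j=1}^N s_j\Big)^{\lambda}.
\label{eq:power}
\end{equation}
This is subadditivity for $\lambda\le1$ and convexity for $\lambda\ge1$.

\section{Inverse-Optimal Policy and Critic Learning}
\label{sec:design}

This section recalls the design of \citet{Vu2026a} and proves the critic
estimate.

\subsection{Prescribed Decay and Running Cost}

Fix $\alpha,\beta,p,q,r,T_s>0$ with $pr<1<qr$. The prescribed decay rate
is
\[
\Phi(s):=\frac{\gamma_{p,q,r}}{T_s}(\alpha s^p+\beta s^q)^r,
\]
where
\begin{equation}
\gamma_{p,q,r}:=\int_0^\infty\frac{ds}{(\alpha s^p+\beta s^q)^r}
=\frac{\Gamma_E\big(\frac{1-pr}{q-p}\big)\,
\Gamma_E\big(\frac{qr-1}{q-p}\big)}
{\alpha^r\,\Gamma_E(r)\,(q-p)}
\Big(\frac\alpha\beta\Big)^{\frac{1-pr}{q-p}} .
\label{eq:beta}
\end{equation}
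The equality is Euler's Beta integral after the substitution
$w=(\beta/\alpha)s^{q-p}$. For $R=R^\top\succ0$, let $u^*=0$ at $x=0$ and
otherwise
\[
u^*:=-\frac{\nabla V^\top\hat f+\Phi(V)}
{\nabla V^\top gR^{-1}g^\top\nabla V}\,R^{-1}g^\top\nabla V .
\]
The running cost is $\ell(x,u):=L_1u+L_2+u^\top Ru$, with
$L_1^\top:=-2Ru^*-g^\top\nabla V$ and
$L_2:=u^{*\top}Ru^*-\nabla V^\top\hat f$. Dependence on $t$ through
$\hat f$ is suppressed. Since $\nabla V(0)=0$, substitution gives on all
of $\Omega$
\begin{equation}
\nabla V^\top(\hat f+gu^*)=-\Phi(V),\qquad
\ell(x,u)=(u-u^*)^\top R(u-u^*)-\nabla V^\top(\hat f+gu).
\label{eq:ident}
\end{equation}
In particular, $\ell(x,u^*)=\Phi(V)$.

\subsection{Integral Critic with Replay}

Let $\hat W$ be the critic weight and $\tilde W:=\hat W-W^*$. The applied
input is $u=\hat u+e_p$, where $e_p$ is a probing signal and
\begin{equation}
\hat u:=-\tfrac12R^{-1}\big(L_1^\top+g^\top\nabla\phi^\top\hat W\big)
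=u^*-\tfrac12R^{-1}g^\top\big(\nabla\phi^\top\tilde W-\nabla\varepsilon\big).
\label{eq:uhat}
\end{equation}
The current data on a window of length $T>0$ are
\[
\omega_0(t):=\phi(x(t))-\phi(x(t-T))-\int_{t-T}^t\nabla\phi\,g\,e_p\,d\tau,
\qquad
\varrho_0(t):=\int_{t-T}^t\ell(x,\hat u)\,d\tau .
\]
The replay stack holds $M$ earlier values $(\omega_j,\varrho_j)$,
$1\le j\le M$. For $0\le j\le M$, set $m_j:=1+\|\omega_j\|^2$ and
\begin{equation}
\bar\omega_j:=\frac{\omega_j}{m_j},\qquad
e_j:=\frac{\hat W^\top\omega_j+\varrho_j}{m_j},\qquad
\bar\varepsilon_{B,j}:=-\frac{W^{*\top}\omega_j+\varrho_j}{m_j}.
\label{eq:res}
\end{equation}
Thus $\bar\varepsilon_{B,j}$ is the normalized residual in Vu's integral
Bellman equation, and
$e_j=\tilde W^\top\bar\omega_j-\bar\varepsilon_{B,j}$. Put
\[
\mu:=\frac{pr+1}{2}<1,\qquad \nu:=qr>1,\qquad
\gamma_1:=2\mu-1=pr,\qquad \gamma_2:=2\nu-1 .
\]
With $\alpha_W,k_1,k_2>0$ and $\Gamma=\Gamma^\top\succ0$, the update law
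is
\begin{equation}
\dot{\hat W}=-\alpha_W\Gamma\sum_{j=0}^M\bar\omega_j
\big[k_1\sig^{\gamma_1}(e_j)+k_2\sig^{\gamma_2}(e_j)\big].
\label{eq:update}
\end{equation}
Let $T_E\ge T$ be the end of data collection, let $T_W>0$ be the time
allotted to the critic, and put $t_1:=T_E+T_W$.

\begin{assumption}[Trajectory and data]
\label{ass:data}
The pair $(x,\hat W)$ is a locally absolutely continuous closed-loop
solution on $[0,\infty)$, with $x(t)\in\Omega$ throughout and $e_p(t)=0$
for $t\ge t_1$. For $t\ge T_E$, the law \eqref{eq:update} runs with a
fixed stack, and there are constants $\alpha_{\rm IE}>0$ and $K\ge0$ with
\[
\sum_{j=1}^M\bar\omega_j\bar\omega_j^\top\succeq\alpha_{\rm IE}I,
\qquad |\bar\varepsilon_{B,j}|\le K\quad(0\le j\le M).
\]
\end{assumption}

These are the standing conditions of Vu's closed-loop analysis. There,
$K$ is obtained from bounds on the probing signal and the policy error;
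\ref{app:bounds} includes this step. Define
$V_W:=\frac12\tilde W^\top\Gamma^{-1}\tilde W$,
$\lambda_W:=\frac12\lambda_{\min}(\Gamma)\alpha_{\rm IE}$ and
\[
H(s):=h_1s^\mu+h_2s^\nu,\qquad
h_1:=\alpha_Wk_1\lambda_W^\mu,\qquad
h_2:=\alpha_Wk_2M^{1-\nu}\lambda_W^\nu .
\]
Fix any number
\begin{equation}
\Delta_W\ge2\alpha_W(M+1)\big(k_1K^{2\mu}+k_2K^{2\nu}\big).
\label{eq:DW}
\end{equation}
The next lemma condenses the argument for Theorem~3 of \citet{Vu2026a}.
Its inequality \eqref{eq:sig} is a variant of one that Vu credits to Gong
et al.

\begin{lemma}[Critic estimate]
\label{lem:critic}
Under Assumption~\ref{ass:data},
\begin{equation}
\dot V_W\le-H(V_W)+\Delta_W,\qquad t\ge T_E.
\label{eq:VW}
\end{equation}
If $\cT(H)\le\chi_WT_W$ for some $\chi_W\in(0,1)$, then
\begin{equation}
\|\tilde W(t)\|\le\bar W_c:=
\Big[2\lambda_{\max}(\Gamma)\,
H^{-1}\Big(\frac{\Delta_W}{1-\chi_W}\Big)\Big]^{1/2},
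\qquad t\ge t_1.
\label{eq:Wc}
\end{equation}
\end{lemma}

\begin{proof}
For $\gamma>0$, $z\in\mathbb R$ and $|\epsilon|\le K$,
\begin{equation}
z\sig^\gamma(z-\epsilon)\ge|z/2|^{\gamma+1}-2K^{\gamma+1}.
\label{eq:sig}
\end{equation}
Indeed, if $|z|\ge2K$, then $z-\epsilon$ has the sign of $z$ and modulus
at least $|z|/2$. If $|z|<2K$, the right side is at most $-K^{\gamma+1}$.
The left side is never below that value, because it is negative only when
$z$ lies between $0$ and $\epsilon$.

With $z_j:=\tilde W^\top\bar\omega_j$, the update law and \eqref{eq:sig}
give
\[
\dot V_W=-\alpha_W\sum_{j=0}^M\sum_{i=1}^2
k_iz_j\sig^{\gamma_i}(z_j-\bar\varepsilon_{B,j})
\le-\alpha_W\sum_{j=1}^M
\big[k_1(z_j^2/4)^\mu+k_2(z_j^2/4)^\nu\big]+\Delta_W .
\]
Since
$\sum_{j=1}^Mz_j^2/4\ge\alpha_{\rm IE}\|\tilde W\|^2/4\ge\lambda_WV_W$,
inequality \eqref{eq:power} yields \eqref{eq:VW}. For \eqref{eq:Wc},
apply Lemma~\ref{lem:comp} with $\theta=1-\chi_W$ and use
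$\|\tilde W\|^2\le2\lambda_{\max}(\Gamma)V_W$.
\end{proof}

\section{Closed-Loop Stability by Pointwise Comparison}
\label{sec:closed}

Write $v(t):=V(x(t))$. For $t\ge t_1$, \eqref{eq:plant} and
\eqref{eq:ident} give
$\dot v=-\Phi(v)+\nabla V^\top[f-\hat f+g(\hat u-u^*)]$. Hence, by
\eqref{eq:uhat}, whenever \eqref{eq:Wc} holds,
\begin{equation}
\dot v\le-\Phi(v)+d\quad(t\ge t_1),\qquad d:=c_W\bar W_c+c_0+c_f,
\label{eq:v}
\end{equation}
where $c_W:=\frac12\bar p_V\|R^{-1}\|\bar g^2\bar\phi_g$,
$c_0:=\frac12\bar p_V\|R^{-1}\|\bar g^2\bar\varepsilon_g$ and
$c_f:=\bar p_V\bar\Delta_f$. By \eqref{eq:power} with $N=2$ and
$\lambda=1/r$,
\begin{equation}
\Phi(s)\ge\kappa_1s^{2\mu-1}+\kappa_2s^\nu,\qquad
(\kappa_1,\kappa_2):=\frac{\gamma_{p,q,r}\,c_r}{T_s}(\alpha^r,\beta^r),
\qquad c_r:=\min\{1,2^{r-1}\}.
\label{eq:Phi}
\end{equation}

Fix any numbers
\begin{equation}
\Delta_I\ge Td,\qquad B\ge\bar V/T,
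\label{eq:free}
\end{equation}
put $\Delta_J:=\Delta_I+\Delta_W$, and define
\begin{align*}
G(s)&:=a_xs^\mu+b_xs^\nu, & a_x&:=\kappa_1B^{\mu-1},
& b_x&:=\kappa_2T^{1-\nu},\\
F(s)&:=C_1s^\mu+C_2s^\nu, & C_1&:=\min\{a_x,h_1\},
& C_2&:=2^{1-\nu}\min\{b_x,h_2\}.
\end{align*}
For $0<s\le\bar V$ we have
$Ts^{2\mu-1}=(s/T)^{\mu-1}(Ts)^\mu\ge B^{\mu-1}(Ts)^\mu$. Together with
\eqref{eq:Phi}, this gives the first of the inequalities
\begin{equation}
T\Phi(s)\ge G(Ts)\quad(0\le s\le\bar V),\qquad
G(a)+H(b)\ge F(a+b)\quad(a,b\ge0).
\label{eq:key}
\end{equation}
The second is \eqref{eq:power} with $N=2$.

\begin{theorem}[Closed-loop convergence by the deadline]
\label{thm:main}
Let Assumptions~\ref{ass:set} and~\ref{ass:data} hold, and let
$\Delta_W,\Delta_I,B$ satisfy \eqref{eq:DW} and \eqref{eq:free}. Let
$T_p=T_E+T_W+T+T_X$ with $T_X>0$. Suppose that, for some
$\chi_W,\theta_J\in(0,1)$,
\begin{equation}
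\cT(H)\le\chi_WT_W,\qquad \cT(F)\le(1-\theta_J)T_X,
\label{eq:gains}
\end{equation}
and put $\bar\cJ:=F^{-1}(\Delta_J/\theta_J)$.
\begin{enumerate}
\item[(i)] For $t\ge T_p$, one has $\cJ(t)\le\bar\cJ$. For $t\ge T_p-T$,
\[
V(x(t))\le\frac{\bar\cJ}{T},\qquad
\|\tilde W(t)\|\le r_W:=
\min\Big\{\bar W_c,\sqrt{2\lambda_{\max}(\Gamma)\bar\cJ}\Big\}.
\]
\item[(ii)] If $\bar\varepsilon_{B,j}\equiv0$ for $0\le j\le M$ and
$\bar\varepsilon_g=0$, then $x(t)=0$ and $\tilde W(t)=0$ for
$t\ge T_p-T$.
\item[(iii)] If $|\dot v|\le L$ on $[t_1,\infty)$ and
$B\ge\bar V/T+2L$, then $[0,\bar\cJ]$ is forward invariant for $\cJ$ on
$[t_1+T,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} For a fixed lag $\delta\in[0,T]$, let
\[
Z_\delta(t):=Tv(t)+V_W(t+\delta),\qquad t\ge t_1 .
\]
By \eqref{eq:VW}, \eqref{eq:v} and \eqref{eq:key},
\[
\dot Z_\delta(t)\le-G(Tv(t))-H(V_W(t+\delta))+\Delta_J
\le-F(Z_\delta(t))+\Delta_J .
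\]
Lemma~\ref{lem:comp} gives $Z_\delta(t)\le\bar\cJ$ for every $\delta$ and
all $t\ge t_1+T_X=T_p-T$. The case $\delta=0$, with \eqref{eq:Wc}, proves
the two pointwise bounds. For $t\ge T_p$,
\[
\cJ(t)=\frac1T\int_0^TZ_\delta(t-\delta)\,d\delta\le\bar\cJ .
\]

\emph{(ii)} If also $\bar\Delta_f=0$, this is (i) with
$K=\Delta_W=\Delta_I=0$. For arbitrary $\bar\Delta_f$,
Lemma~\ref{lem:critic} with $K=\Delta_W=0$ still gives $\tilde W=0$ on
$[t_1,\infty)$. On this interval $\hat u=u^*$, so
$\ell(x,\hat u)=\Phi(v)$, and $\varepsilon(x(t))$ is constant. Summing
the relation $W^{*\top}\omega_0+\varrho_0=0$ over $k$ consecutive windows
therefore gives
\[
v(t)=v(t+kT)+\int_t^{t+kT}\Phi(v)\,d\tau,\qquad t\ge t_1 .
\]
As $v\ge0$, the function $\Phi(v)$ is integrable on $[t_1,\infty)$. So
for almost every $t$ the series $\sum_k\Phi(v(t+kT))$ converges, and
$v(t+kT)\to0$. Hence $v(t)=\int_t^\infty\Phi(v)\,d\tau$ for almost every
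$t\ge t_1$, and for all $t\ge t_1$ by continuity. Now \eqref{eq:key}
gives $T\dot v=-T\Phi(v)\le-F(Tv)$. Lemma~\ref{lem:comp} with $\Delta=0$
shows that $v=0$, and thus $x=0$, from $t_1+T_X$ on.

\emph{(iii)} Let $t\ge t_1+T$ and
$\mathcal I:=\int_{t-T}^tv\,d\tau$. The function $v$ takes its mean value
$\mathcal I/T\le\bar V$ somewhere in the window, and
$|\frac{d}{d\tau}v^2|\le2Lv$. Throughout the window, therefore,
\begin{equation}
v^2\le(\mathcal I/T)^2+2L\mathcal I\le B\mathcal I .
\label{eq:peak}
\end{equation}
For $\mathcal I>0$ this gives $v^{2\mu-1}\ge(B\mathcal I)^{\mu-1}v$.
Integrating \eqref{eq:Phi}, with Jensen's inequality for $v^\nu$, we get
$\int_{t-T}^t\Phi(v)\,d\tau\ge G(\mathcal I)$, which is trivial if
$\mathcal I=0$. Thus
\[
\dot\cJ=\int_{t-T}^t\dot v\,d\tau+\dot V_W
\le-G(\mathcal I)-H(V_W)+\Delta_J\le-F(\cJ)+\Delta_J,
\]
and Lemma~\ref{lem:comp} gives the invariance.
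\end{proof}

It remains to check that Vu's constants are among those allowed above.
Let $L$ be a bound on $|\dot v|$, denoted by $L_{\dot V}$ in
\citet{Vu2026a}, and let $b_1,b_2>0$. That paper takes
\begin{equation}
\begin{gathered}
B=\max\{4L,\,16\bar V/T\},\qquad
\Delta_W=\alpha_W(M+1)\sum_{i=1}^2k_i(1+2\cdot3^{\gamma_i})K^{\gamma_i+1},\\
\Delta_I=T(c_0+c_f)+T\sum_{i=1}^2\Big[b_i\bar W_c^{\gamma_i+1}
+\max_{s\ge0}\big(\tfrac12c_Ws-b_is^{\gamma_i+1}\big)\Big].
\end{gathered}
\label{eq:Vuconst}
\end{equation}
There, $B^{\mu-1}$ is called $\rho_{\gamma_1,T}$ and the two maxima are
written out inside a constant $\Delta_x$. By \eqref{eq:beta} with $r=1$,
its other constants are
\[
a_{W\Delta}=\frac{h_1}{\alpha_W},\qquad
b_{W\Delta}=\frac{h_2}{\alpha_W},\qquad
\gamma_{W\Delta}=\alpha_W\cT(H),\qquad
\Lambda_X=\frac{1}{(1-\theta_J)T_X}\int_0^\infty\frac{ds}{s^\mu+s^\nu},
\]
none of which depends on $\alpha_W$.

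\begin{corollary}[Vu's Theorem 4]
\label{cor:Vu}
Let $T_p>T_E+T$ and $\chi,\chi_W,\theta_J\in(0,1)$, and set
$T_W=\chi(T_p-T_E-T)$ and $T_X=(1-\chi)(T_p-T_E-T)$. Let
Assumptions~\ref{ass:set} and~\ref{ass:data} hold, take the constants
\eqref{eq:Vuconst}, and suppose that
\[
T_s\le\frac{\gamma_{p,q,r}\,c_r}{\Lambda_X}
\min\Big\{\alpha^rB^{\mu-1},\frac{\beta^rT^{1-\nu}}{2^{\nu-1}}\Big\},
\qquad
\alpha_W\ge\max\Big\{\frac{\gamma_{W\Delta}}{\chi_WT_W},
\frac{\Lambda_X}{a_{W\Delta}},
\frac{2^{\nu-1}\Lambda_X}{b_{W\Delta}}\Big\}.
\]
Then $[0,\bar\cJ]$ is forward invariant for $\cJ$ from time $T_E+T_W+T$
on, and $\cJ$ lies in it by time $T_p$. For $t\ge T_p$, one has
$\|\tilde W(t)\|\le r_W$ and, for any $\underline v>0$ with
$V(x)\ge\underline v\|x\|^2$ on $\Omega$,
\[
\|x(t)\|\le\sqrt{\frac{\bar\cJ}{\underline v\,T}}
\le r_x:=\sqrt{\frac1{\underline v}
\max\Big\{2LT,\frac{2\bar\cJ}{T}\Big\}} .
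\]
If all $\bar\varepsilon_{B,j}$ and $\bar\varepsilon_g$ vanish, then
$x(t)=0$ and $\tilde W(t)=0$ for $t\ge T_p$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:DW} holds since $1+2\cdot3^{\gamma_i}\ge2$. Taking
$s=\bar W_c$ in the maxima gives $\Delta_I\ge Td$. A maximum is at least
an average, so $B\ge2L+8\bar V/T$. The conditions on $T_s$ and $\alpha_W$
say that $\cT(H)\le\chi_WT_W$ and $C_1,C_2\ge\Lambda_X$, and the latter
implies $\cT(F)\le(1-\theta_J)T_X$. All three parts of
Theorem~\ref{thm:main} therefore apply.
\end{proof}

The bounds $r_x$ and $r_W$ are what \citet{Vu2026a} calls practical
predefined-time stability. The meaning of $\underline v$ and the starting
time for invariance are implicit in the original statement and are taken
from its proof.

\begin{remark}[Selection of $T_s$]
\label{rem:Ts}
Vu's condition on $T_s$ contains $L$, which itself depends on $T_s$
through the closed loop. For parts (i) and (ii) one may take
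$B=\bar V/T$. The upper bound on $T_s$ in Corollary~\ref{cor:Vu} is then
explicit and no smaller than before, and $\cJ$ still remains below the
corresponding $\bar\cJ$ for all $t\ge T_p$.
\end{remark}

\begin{remark}[The window estimate]
Bounding a function by integrating the derivative of one of its powers,
as in \eqref{eq:peak}, is the classical device behind the inequalities of
\citet{Nagy1941}. Here it reproves Lemma~8 of \citet{Vu2026a} for $v$,
with $2L+\bar V/T$ in place of $\max\{4L,16\bar V/T\}$. Parts (i) and
(ii) do not use it.
\end{remark}

\section{Conclusion}

The moving-window functional of predefined-time IRL is an average of
lagged pointwise sums, and one scalar comparison bounds all of these sums
at once. With a one-line estimate for invariance before the deadline and
a telescoping argument for the exact case, this proves Vu's closed-loop
theorem with its original constants. The state radius improves by a
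factor of at least $\sqrt2$ and tends to zero with $\bar\cJ$. As in the
original theorem, confinement of the trajectory to $\Omega$ and
informativity of the replay stack are assumed. Enforcing them during data
collection is a separate design problem.

\appendix

\section{Finiteness of the Error Bounds}
\label{app:bounds}

Theorem~\ref{thm:main} holds for any valid $\bar\Delta_f$ and $K$. We
check that both exist under the conditions of \citet{Vu2026a}.

\emph{Identification error.} Write
$f=W_f^{*\top}\sigma_f+\varepsilon_f$ and
$\hat f=\hat W_f^\top\sigma_f$, with $\sigma_f$ and $\varepsilon_f$
bounded on $\Omega$. Let $l$ range over the current identification window
and finitely many stored ones. Integrating \eqref{eq:plant} over window
$l$ gives a measured vector $y_l=W_f^{*\top}\psi_l+d_l$, where $\psi_l$
and $d_l$ are the integrals of $\sigma_f$ and $\varepsilon_f$. The
identifier is
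\[
\dot{\hat W}_f=\Gamma_f\sum_lw_l\,\psi_l\,(y_l-\hat W_f^\top\psi_l)^\top,
\qquad\Gamma_f=\Gamma_f^\top\succ0,
\]
with $w_l=1$ for the current window and $w_l=k_f>0$ otherwise. The stored
windows are assumed to satisfy $\sum\psi_l\psi_l^\top\succeq\alpha_fI$
with $\alpha_f>0$. Put $\tilde W_f:=\hat W_f-W_f^*$ and
$\zeta_l:=\tilde W_f^\top\psi_l$. Then
\[
\frac{d}{dt}\operatorname{tr}\big(\tilde W_f^\top\Gamma_f^{-1}\tilde W_f\big)
=2\sum_lw_l\,\zeta_l^\top(d_l-\zeta_l)
\le\sum_lw_l\big(\|d_l\|^2-\|\zeta_l\|^2\big)
\le\sum_lw_l\|d_l\|^2-k_f\alpha_f\|\tilde W_f\|_F^2 .
\]
The $d_l$ are bounded, so $\tilde W_f$ is bounded, and so is $f-\hat f$
on $\Omega$.

\emph{Bellman residual.} Insert $W^{*\top}\phi=V-\varepsilon$,
$\dot v=\nabla V^\top(f+g\hat u+ge_p)$ and \eqref{eq:ident} into
\eqref{eq:res}. This gives
\[
m_0\bar\varepsilon_{B,0}=\varepsilon(x(t))-\varepsilon(x(t-T))
-\int_{t-T}^t\Big[\nabla\varepsilon^\top ge_p
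+(\hat u-u^*)^\top R(\hat u-u^*)+\nabla V^\top(f-\hat f)\Big]d\tau ,
\]
and the same formula holds on each stored window. Since $m_j\ge1$, a
finite $K$ exists whenever $e_p$ and $\hat u-u^*$ are bounded, as assumed
in Proposition~2 of \citet{Vu2026a}.

Vu's expanded formula for the residual lacks the term
$\nabla V^\top(f-\hat f)$. It is derived from the
Hamilton--Jacobi--Bellman equation
$\ell(x,u^*)+\nabla V^\top(f+gu^*)=0$ for the true drift, and by
\eqref{eq:ident} that equation says precisely that this term is zero. The
two formulas then agree. With definition \eqref{eq:res}, the proofs above
are valid whether or not that equation holds.

\end{document}
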